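# Beyond Local Walks: Near-Optimal Bandit Learning on Unknown Random Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits whose $n$ arms are the vertices of a randomly changing graph. The learner sees only its current neighbors, moves along one edge per round, and does not know the law of the graph. For general laws, existing local methods rely on random walks, which can need quadratic or even exponential time to visit every arm. We give a learner that visits every arm in $\widetilde O(n\tau/\kappa)$ rounds, where $\kappa$ is a minimum-cut parameter of the law and $\tau$ is the mixing time of the graph process. No spectral gap or common stationary distribution is required. For independent connected snapshots of degree at most $d$, the bound is $\widetilde O(dn)$. This is optimal up to logarithms, even among local learners that know the law. It follows that the minimax regret over $T$ rounds is $\widetilde\Theta(\min\{T,\sqrt{nT}+n\tau/\kappa\})$.

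## 1. Introduction

A multi-armed bandit learner normally has access to every arm in every round. A robot on a disrupted road network or a query in a changing overlay does not: it must travel to an arm before sampling it. Chakraborty, Rege, Monteleoni and Chen [1, 2] model this by placing the arms on a dynamic graph of which the learner sees only its own neighborhood.

The central question in this model is how much the graph adds to the regret. Since any unvisited arm may be the best one, the answer depends on how quickly a local learner can visit all arms. The algorithms of [1] use a random walk and assume that it has a fixed stationary distribution and a recurring spectral gap. That paper asks for weaker structural conditions and suggests other walks as a route to them.

Changing the walk has limits. On a path, every memoryless rule needs $\Omega(n^2)$ rounds, whereas depth-first search needs $O(n)$. But depth-first search does not carry over to dynamic graphs, because the edge used to enter a vertex may not return for a very long time. Estimating the whole graph law is also too slow, since there are order $n^2$ edge probabilities. The known near-linear bounds for general bounded-degree dynamic graphs [8, 9] assume that the explorer sees the entire future.

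We show that on random dynamic graphs, near-linear exploration needs neither foresight nor knowledge of the law. Our structural condition asks only that each cut can be crossed at total rate at least $\kappa$. For independent snapshots, our algorithm PLEX visits all arms in $O((n/\kappa)\log^5(n/\kappa))$ rounds with constant probability. The table compares cover times for independent, identically distributed (i.i.d.) connected snapshots of degree at most $d$.

| Method | Information beyond the local view and $d$ | Cover time |
|---|---|---|
| Canonical walk of [1] | none | can be $2^{\Omega(n)}$ (Appendix B) |
| Maximum-degree walk [4, 5] | none | $O(dn^2\log n)$ |
| Metropolis walk [5] | degrees of neighbors | $O(n^2\log n)$ |
| Spanning-tree tour [6] | the law | $O(n^2)$ |
| Offline schedules [7, 8, 9] | all future snapshots | $O(\min\{n^{3/2},dn\log^3 n\})$ |
| **PLEX** | **none** | $O(dn\log^5 n)$ |
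| Lower bound for local learners | the law | $\Omega(dn)$ |

We then remove the tuning parameters, allow dependent snapshots, and derive regret bounds that are minimax optimal up to logarithms. Related work and all proofs are in the appendices.

## 2. Model and Problem Formulation

This section sets up the learning problem and states the two assumptions on the graph process.

### 2.1 Bandit learning on random dynamic graphs

We use the interaction model of [1]. The arms are $A=\{1,\dots,n\}$ with $n\ge2$. Arm $a$ has i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. The best arm $a^\star$ is unique. We write $\Delta(a)=\mu(a^\star)-\mu(a)$ and let $\Delta_{\min}$ be the smallest positive gap.

The undirected graphs $G_1,G_2,\dots$ on $A$, called snapshots, are independent of the rewards and of the learner's random bits. In round $t$ the learner sees the neighbor set $N_{G_t}(a_{t-1})$. It stays put or moves to a neighbor, and receives a reward from the resulting arm $a_t$. The initial arm $a_0$ is arbitrary. The expected regret is
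$$\mathbb E[R(T)]=\sum_{t=1}^T\mathbb E[\Delta(a_t)].$$
The *cover time* is the first round by which every arm has been visited. Throughout, $C$ and $c$ denote positive universal constants. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(nT\tau/\kappa)$.

### 2.2 Why the condition should be stated on cuts

A spectral gap measures the speed of diffusion, but a learner with memory need not diffuse. It must, however, cross every cut. A learner that waits at $u$ can enter a set $Z$ as soon as one of its neighbors lies in $Z$. For a law $\nu$ on graphs, the relevant quantity is therefore
$$q(u,Z)=\Pr_{G\sim\nu}\bigl(N_G(u)\cap Z\neq\emptyset\bigr).$$
For a matrix $w$, write $w(S,Z)=\sum_{u\in S,\,v\in Z}w(u,v)$.

**Definition 1 (Cut condition).** A law $\nu$ is *$\kappa$-connected*, for $0<\kappa\le1$, if there is a symmetric nonnegative matrix $w$ such that

1. $w(u,Z)\le q(u,Z)$ for all $u\in A$ and $Z\subseteq A$;
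2. $w(S,A\setminus S)\ge\kappa$ for every nonempty proper subset $S$ of $A$.

The matrix $w$ is used only in the analysis. The learner never estimates it.

**Definition 2 (Mixing graph process).** The process is *$\tau$-mixing to $\nu$*, for an integer $\tau\ge1$, if for all $t\ge0$ and $b\ge1$, almost surely,
$$\bigl\|\Pr(G_{t+b}\in\cdot\mid G_1,\dots,G_t)-\nu\bigr\|_{\rm TV}\le 2^{-\lfloor b/\tau\rfloor}.$$

Here $\tau$ measures how fast the *environment* forgets its past. An i.i.d. process has $\tau=1$, however slowly a walk on it mixes.

### 2.3 Scope and model instantiations

Appendix C verifies the following examples.

- **Connected snapshots.** If, with probability $\rho$, a snapshot contains a spanning tree of degree at most $d$, we may take $\kappa=\rho/d$. Edges may be arbitrarily correlated.
- **Regular snapshots.** If, with probability $\rho$, a snapshot is regular and its canonical walk has spectral gap at least $\gamma$, we may take $\kappa=\rho\gamma/2$.
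- **Independent edges.** Suppose edges appear independently with probabilities $p_{uv}$. Let $\lambda$ be the minimum cut of $p$ and let $\bar d=\max\{1,\max_u\sum_vp_{uv}\}$. We may take $\kappa=\lambda/(2\bar d)$, even if snapshots are almost never connected.

Definition 2 holds whenever $G_t$ is a function of the state of a Markov chain with mixing time $\tau$ [22, Section 4.5]. This includes edge-Markovian graphs and ergodic rewiring chains.

For i.i.d. processes, Definition 1 holds for some $\kappa>0$ exactly when the pairs that can appear form a connected graph. Otherwise some arm is unreachable and learning is impossible.

Our assumptions are incomparable with those of [1]. We drop their stationarity and gap requirements, but we do not cover adversarial deterministic sequences.

## 3. Listening, Planning, and Elimination

Suppose that two halves of the arm set are joined by one uniformly random edge per round. A given arm sees the other half about once in $n$ rounds. Measuring so small a rate at every arm would take $n^2$ rounds. Yet it suffices to measure it at a few arms on each side of the cut.

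The learner does not know where the sparse cuts are, so it chooses measurement lengths at random from a heavy-tailed distribution. A rate $q$ is then detected with probability proportional to $q$, at only polylogarithmic expected cost. This yields enough detections across every cut, however its crossing rate is spread among the arms.

### 3.1 PLEX: patience-based local exploration

Given $n$ and $\kappa$, set
$$D=\lceil\log_2n\rceil,\qquad \Lambda=\lceil\log_2(4n/\kappa)\rceil,\qquad M=\lceil512D^2/\kappa\rceil,$$
$$K=nMD,\qquad L=\lceil64\ln(200K^4)\rceil,\qquad k_j=2^{D+1-j},\qquad s_j=\Bigl\lceil\frac{512\,nD\Lambda}{\kappa k_j}\Bigr\rceil .$$

**Tickets.** A ticket is one measurement taken at an arm. The tickets form $D$ independent *decks*, each with $M$ tickets at every arm. A ticket $e$ at arm $u$ has an independent random *patience* $B_e\in\{1,2,4,\dots,2^\Lambda\}$, with
$$\Pr(B_e\ge2^i)=2^{-i}\qquad(0\le i\le\Lambda).$$
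It holds a *planning record* and a separate *validation record*. Each consists of $LB_e$ neighbor sets observed while waiting at $u$. For $Z\subseteq A$:

- $e$ *approves* $Z$ if at least $L/2$ sets in its planning record meet $Z$;
- $e$ *confirms* $Z$ if at least $L/16$ sets in its validation record meet $Z$.

Either event suggests that one can move from $u$ into $Z$ in $O(B_e)$ rounds.

**Plans.** For a set $\mathcal E$ of tickets and a nonempty target set $U$, define level sets $Z_\ell=Z_\ell(\mathcal E,U)$ by $Z_0=U$ and
$$Z_\ell=Z_{\ell-1}\cup\{u:\text{some }e\in\mathcal E\text{ at }u\text{ has }B_e\le\ell\text{ and approves }Z_{\ell-B_e}\}.\tag{1}$$
Let $h(u)$ be the first level containing $u$. The *plan of radius $s$* gives each $u\in Z_s\setminus U$ the *assignment* $(e,Z_{h(u)-B_e})$. Here $e$ is the first ticket, in a fixed order, that admits $u$ at level $h(u)$. Tickets at arms of $U$ play no role in (1). The learner can therefore compute the plan when $U$ is the set of unvisited arms.

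> **Algorithm 1: PLEX($\kappa$).** Set $x=a_0$ and $U=A\setminus\{x\}$. Let $\mathcal E_j$ contain all tickets of deck $j$. While $U\ne\emptyset$, run the following *phase*.
>
> 1. **Listen.** Stay at $x$ and fill the records of all tickets at $x$.
> 2. **Plan.** Consult the decks in the order $j=1,\dots,D$. To consult deck $j$, repeat the following while $x\in Z_{s_j}(\mathcal E_j,U)$.
>    - Form the plan of radius $s_j$ for $(\mathcal E_j,U)$.
>    - Test its assignments $(e,Z)$ in a fixed order, stopping at the first one for which $e$ does not confirm $Z$.
>    - If all are confirmed, go to step 3. Otherwise permanently discard that one ticket from $\mathcal E_j$.
>
>    If the loop ends, deck $j$ *declines*. If all decks decline, abort.
> 3. **Walk.** At an arm $u\notin U$ with assignment $(e,Z)$, wait for a neighbor in $Z$ and move to the smallest such neighbor. Repeat until an arm of $U$ is reached. Call it $x$ and remove it from $U$.

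Step 2 uses no rounds, and the computation is polynomial in $n/\kappa$.

**Theorem 1 (Near-linear local exploration).** *Suppose the snapshots are i.i.d. with a $\kappa$-connected law. With probability at least $0.95$, PLEX($\kappa$) visits every arm within*
$$T_0(\kappa)=\Bigl\lceil C\,\frac n\kappa\,D^3\Lambda^2\Bigr\rceil=O\Bigl(\frac n\kappa\,\log^3n\,\log^2\frac n\kappa\Bigr)$$
*rounds.*

The proof shows that only $\widetilde O(n/(\kappa s))$ phases need a plan of radius greater than $s$. Planned travel times are asymmetric, so the usual packing argument for nearest-neighbor tours does not apply. We replace it with a recursive minimum-cut decomposition (Lemma 4).

The remaining difficulty is that short records are reused for up to $n$ phases, against targets that depend on those same records. The validation records catch false approvals before the learner acts on them (Lemma 5). Separate decks limit the number of tickets lost in this way: a deck consulted $k$ times affects the visiting order through only $k$ arm names (Lemma 6). The full argument is in Appendices D and E.

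### 3.2 AD-PLEX: unknown parameters and dependent snapshots

An *attempt* with guesses $(\hat\kappa,\hat\tau)$ runs a fresh copy of PLEX($\hat\kappa$) for at most $T_0(\hat\kappa)$ steps. Each step occupies a block of
$$b=\hat\tau\,\lceil\log_2(20\,T_0(\hat\kappa))\rceil$$
rounds. The learner uses only the last snapshot of the block and otherwise stays put.

In stage $i=0,1,2,\dots$, AD-PLEX makes the attempts $(2^{-a},2^{i-a})$ for $a=0,\dots,i$. It stops once all arms have been visited.

**Theorem 2 (Parameter-free exploration).** *Suppose the graph process is $\tau$-mixing to a $\kappa$-connected law. Started at any stopping time, and knowing only $n$, AD-PLEX has conditional expected cover time at most*
$$H=C\,\frac{n\tau}{\kappa}\log^7\frac{n\tau}{\kappa}.$$
*This remains true if the learner inserts history-dependent pauses between blocks, with paused rounds not counted.*

### 3.3 SE-PLEX: successive elimination

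Initially all arms are active. In epoch $i=1,2,\dots$, SE-PLEX launches AD-PLEX and runs it until every active arm has been visited in that epoch. On its first visit to each active arm, it pauses there to take
$$m_i=\lceil2\cdot4^i\ln(2nT^2)\rceil$$
samples. At the end of the epoch, it deactivates each arm whose sample mean is more than $2^{-i}$ below the largest one. When one active arm remains, it runs AD-PLEX until that arm is reached and stays there.

**Theorem 3 (Regret of SE-PLEX).** *Under the assumptions of Theorem 2, for $T\ge2$,*
$$\mathbb E[R(T)]\le C\sum_{a\ne a^\star}\frac{\log(nT)}{\Delta(a)}+H\log_2\frac8{\Delta_{\min}}$$
*and*
$$\mathbb E[R(T)]\le C\sqrt{nT\log(nT)}+CH\log T.$$

The graph enters only through an additive, nearly linear term. On a fixed cycle that term is $\widetilde O(n)$, whereas the bound of [1] is of order $n^3\log n\,\log(nT)/\Delta_{\min}^2$.

### 3.4 When the bounds are optimal

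**Theorem 4 (Lower bounds).** *Let $n\ge8$. In each of the following cases there is a graph process on which every local policy, even one that knows the process law, has expected cover time at least $cH_0$. On the same process, every local policy has expected regret at least $c\min\{T,\sqrt{nT}+H_0\}$ for some reward instance.*

1. *For $3\le d\le n$, the snapshots are i.i.d. trees of degree at most $d$, and $H_0=dn$.*
2. *For $\kappa\le1/2$ and $\tau\ge1$, the process is $\tau$-mixing to a $\kappa$-connected law, and $H_0=n\tau/\kappa$.*

Theorems 3 and 4 together give the minimax rates.

**Corollary 1 (Minimax regret).** *In the parameter ranges of Theorem 4, the minimax regret over processes that are $\tau$-mixing to a $\kappa$-connected law is*
$$\widetilde\Theta\bigl(\min\{T,\ \sqrt{nT}+n\tau/\kappa\}\bigr).$$
*Over i.i.d. connected snapshots of degree at most $d$, it is $\widetilde\Theta(\min\{T,\sqrt{nT}+dn\})$. SE-PLEX attains both rates knowing only $n$ and $T$.*

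## 4. Conclusion

A learner that sees only its own neighbors can explore an unknown random dynamic graph in time nearly linear in $n\tau/\kappa$. In the worst case over each class considered here, knowing the graph law saves at most logarithmic factors in cover time and in regret.

The guarantees are minimax and are not tight for every law. A fixed star, for example, has $\kappa=1/(n-1)$ but can be explored in linear time. The constants and logarithmic powers are not optimized, and we make no empirical claims. For arbitrary oblivious sequences of connected graphs, past observations need not predict future ones. Our method does not close the gap between the $\Omega(n^2)$ lower bound [6] and the $O(n^3\log n)$ upper bound [5] for local learners in that setting.

## Appendix A. Related work and positioning

Bandits with local moves on a known static graph are studied in [3]. The dynamic model comes from [2], which treats Erdős–Rényi and edge-Markovian processes, and from [1], which treats sequences with a common stationary distribution. Both use walk-based explore-then-commit algorithms. The underlying theory of walks on dynamic graphs is developed in [4, 23, 5].

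The closest results on exploration concern random temporal graphs. Erlebach, Hoffmann and Kammer [6] give an online tour of expected length $O(m)$ when the edge probabilities are known and satisfy a cut condition. Here $m$ counts all pairs that can appear, so it may be quadratic even when every snapshot is a path. Baguley et al. [7] prove an offline bound of $O(n^{3/2})$ for i.i.d. spanning trees and an online lower bound of $\Omega(n^2)$. They also ask what permits fast exploration when snapshots are disconnected or Markov dependent. Theorem 2 gives a sufficient condition in both cases.

Bastide et al. [8] obtain $O(dn\log^3n)$ for i.i.d. connected snapshots, and Meintrup [9] obtains this bound for arbitrary connected snapshots. Both results allow an averaged degree parameter, and both use knowledge of the future. Sudo et al. [10] study deterministic online exploration when a connected spanning subgraph persists over long windows.

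Several of our tools have earlier sources.

- Moving to a nearest unvisited vertex and counting the long moves is the classical approach of [14], also used in [10].
- Cut counting and its use in sampling are due to Karger and Stein [12] and Karger [13].
- Spending equal expected effort on each dyadic scale resembles the restart schedule of [16]. Random patience also plays a role like that of the random thresholds in [15].
- Lemma 5 is a holdout-reuse argument in the style of [17, 18]. Lemma 6 combines the description-length method of [18] with witness counting in the spirit of [19].
- The elimination scheme is standard [20], and Theorem 4(1) adapts the star constructions of [6, 7].

The main new contribution is Theorem 1, including the ticket construction and the ordered cut argument in Lemma 4.

## Appendix B. Why walks fail

The canonical walk of [1] chooses uniformly among the current arm and its neighbors. Part 1 below is an i.i.d. version of a phenomenon found in [4]. Part 2 is the path lower bound of [11] with intermittent edges.

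**Proposition 1.**

1. *There is an i.i.d. law on trees of degree at most $6$ for which the canonical walk has expected cover time $2^{\Omega(n)}$.*
2. *For $\kappa\le1/2$ there is a $\kappa$-connected i.i.d. law with the following property. Every time-homogeneous rule that depends only on the current arm and snapshot has expected cover time at least $(n-1)^2/(4\kappa)$ from some start.*

*Proof.* For part 1, split $n=4r$ arms into $r$ layers of four, and join layer 1 by a fixed path. In each round and for each $i<r$, join a uniformly random arm of layer $i$ to all of layer $i+1$. From an interior layer, the walk moves up with probability $\frac14\cdot\frac46=\frac16$. It moves down with probability $\frac34\cdot\frac12+\frac14\cdot\frac16=\frac5{12}$. By the gambler's ruin formula, each excursion from layer 1 reaches layer $r$ with probability at most $(2/5)^{r-2}$.

For part 2, let the snapshot be the path $1,2,\dots,n$ with probability $2\kappa$, and empty otherwise. Weight $\kappa$ on each path edge satisfies Definition 1. The rule induces a birth-and-death chain $P$. If $P$ is reducible, some cover time is infinite. Otherwise let $\pi$ be its stationary distribution and put $c_i=\pi(i)P(i,i+1)\le2\kappa\pi(i)$. The commute time between the two ends is
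$$\sum_{i<n}\frac1{c_i}\ge\frac{(n-1)^2}{\sum_{i<n}c_i}\ge\frac{(n-1)^2}{2\kappa}.$$
One of the two directions takes at least half of this. ∎

## Appendix C. The cut condition

Suppose each graph $G$ is given a symmetric nonnegative matrix $P_G$, supported on its edges, with row sums at most 1. Then $P_G(u,Z)\le\mathbf 1\{N_G(u)\cap Z\ne\emptyset\}$. Hence $w=\mathbb E_{G\sim\nu}[P_G]$ satisfies condition 1 of Definition 1. We use three choices of $P_G$.

- Put weight $1/d$ on the edges of a spanning tree of degree at most $d$ when one exists, and take $P_G=0$ otherwise. Every cut of $w$ has weight at least $\rho/d$.
- When $G$ is regular with gap at least $\gamma$, take the off-diagonal part of its canonical kernel, and take $P_G=0$ otherwise. The variational formula for the gap gives $P_G(S,A\setminus S)\ge\gamma|S|(n-|S|)/n\ge\gamma/2$ for such $G$.
- Put weight $1/n$ on every edge. Then $w$ has a positive minimum cut whenever the possible edges form a connected graph. Conversely, condition 1 forces $w$ to vanish on pairs that never appear.

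For independent edges,
$$q(u,Z)\ge1-e^{-p(u,Z)}\ge\tfrac12\min\{1,p(u,Z)\}\ge\frac{p(u,Z)}{2\bar d},$$
so $w=p/(2\bar d)$ works.

## Appendix D. Technical lemmas

In this appendix and the next, the snapshots are i.i.d. with law $\nu$, and $w$ is as in Definition 1. Write
$$\partial S=w(S,A\setminus S),\qquad \eta=e^{-L/64}\le\frac1{200K^4}.$$

We generate the randomness in advance. Every ticket, including those at arms not yet visited, receives its patience and its two records independently. Each phase also receives its own infinite i.i.d. sequence of snapshots for step 3. In the actual process, the purpose of each round is determined by the past, and its snapshot is independent of the past. This construction therefore gives the correct law for the run.

**Lemma 1 (Level sets).**

1. *$Z_\ell(\mathcal E,U)$ is increasing in $\ell$, $\mathcal E$ and $U$.*
2. *If a ticket $e\in\mathcal E$ at $u$ approves a subset of $Z_\ell(\mathcal E,U)$, then $u\in Z_{\ell+B_e}(\mathcal E,U)$.*
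3. *If $e$ is at $u$ and $u\notin Z_\ell(\mathcal E,U)$, then $Z_\ell(\mathcal E,U)=Z_\ell(\mathcal E\setminus\{e\},U)$.*

*Proof.* A ticket that approves a set approves all its supersets. Parts 1 and 2 follow from this and (1). In (1), the ticket $e$ can only serve to admit $u$. Part 3 therefore follows by induction on the level. ∎

Let $e$ be a ticket at $u$, and put $y=B_e\,q(u,Z)$. We say that $e$ *falsely approves* $Z$ if it approves $Z$ and $y<1/8$. We say that $e$ *misjudges* $Z$ if either $y\ge1/8$ and $e$ does not confirm $Z$, or $y<1/64$ and $e$ confirms $Z$.

**Lemma 2 (One ticket and one fixed set).** *Fix $e$ and $Z$. Given $B_e$, false approval and misjudgment each have probability at most $\eta$. Unconditionally,*
$$\Pr(e\text{ approves }Z)\ge\tfrac14\bigl(q(u,Z)-2^{-\Lambda}\bigr).$$

*Proof.* Given $B_e$, the number $X$ of sets in either record that meet $Z$ is binomial with mean $Ly$. We use the Chernoff bounds
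$$\Pr(X\le Ly/2)\le e^{-Ly/8},\qquad \Pr(X\ge a)\le(e/4)^a\quad\text{for }a\ge4Ly.$$
False approval has probability at most $(e/4)^{L/2}$. The two mutually exclusive cases of misjudgment have probabilities at most $e^{-L/64}$ and $(e/4)^{L/16}$. Each of these is at most $\eta$.

For the last claim we may assume $q(u,Z)\ge2^{-\Lambda}$. Then $\Pr(y\ge1)\ge q(u,Z)/2$. Given $y\ge1$, approval has probability at least $1-e^{-L/8}\ge1/2$. ∎

A *front* is a nonempty sequence of pairs $(S_1,V_1),\dots,(S_r,V_r)$ in which all $2r$ sets are nonempty and pairwise disjoint. Its *flux* and *perimeter* are
$$\Phi=\sum_iw(S_i,V_i),\qquad\Pi=\sum_i(\partial S_i+\partial V_i).$$
A ticket *crosses* the front if, for some $i$, it is at an arm of $S_i$ and approves $V_i$. A deck is *good* if both of the following hold.

- **(G1)** Its patiences sum to at most $2nM\Lambda$.
- **(G2)** Every front with $\Phi\ge\kappa$ and $\Pi\le2D\Phi$ is crossed by at least $M\Phi/32$ of its tickets.

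**Lemma 3 (Decks are good).** *Each deck is good with probability at least $1-2/(100D)$.*

*Proof.* We have $\mathbb E B_e=\Lambda/2+1\le\Lambda$ and $\mathbb E B_e^2\le\frac32\,2^\Lambda\le12n/\kappa$. Since $\Lambda\ge3$, Chebyshev's inequality shows that (G1) fails with probability at most $12/(\kappa M\Lambda^2)\le1/(100D)$.

For (G2) we use the cut-counting theorem [12, 13]. It states that in a weighted graph on $n$ vertices with minimum cut $c_0>0$, at most $n^{2a}$ bipartitions have weight at most $ac_0$, for each integer $a\ge1$. Grouping the nonempty proper sets $S$ by $a=\lfloor\partial S/\kappa\rfloor\ge1$ gives
$$\sum_Sn^{-8\partial S/\kappa}\le\sum_{a\ge1}2n^{2a+2}\,n^{-8a}\le\frac17.$$
Consequently
$$\sum_{\text{fronts}}n^{-8\Pi/\kappa}\le\sum_{r\ge1}7^{-2r}=\frac1{48}.\tag{2}$$

Fix a front as in (G2), and let $X$ count the tickets that cross it. This is a sum of independent indicators. By Lemma 2 and condition 1 of Definition 1,
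$$\mathbb EX\ge\frac M4\bigl(\Phi-n2^{-\Lambda}\bigr)\ge\frac{M\Phi}8.$$
Since $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, Markov's inequality gives
$$\Pr\Bigl(X<\frac{M\Phi}{32}\Bigr)\le e^{-M\Phi/32}\le e^{-16D^2\Phi/\kappa}\le e^{-4D^2-6D\Pi/\kappa}\le e^{-4D^2}n^{-8\Pi/\kappa}.$$
The third inequality uses $\Phi\ge\kappa$ and $\Pi\le2D\Phi$. By (2), property (G2) fails with probability at most $e^{-4D^2}/48\le1/(100D)$. ∎

The next lemma is deterministic. It therefore applies to arms and discarded tickets chosen adaptively.

**Lemma 4 (Few arms are far from all later arms).** *Let $x_1,\dots,x_m$ be distinct arms, with $m\ge2$. Let $\mathcal E$ be obtained from a good deck by removing at most $2m$ tickets. Suppose that*
$$x_i\notin Z_s\bigl(\mathcal E,\{x_{i+1},\dots,x_m\}\bigr)\qquad\text{for all }i<m.$$
*Then $s+1\le256\,nD\Lambda/(m\kappa)$.*

*Proof.* Call the arms $x_i$ terminals. We refine a partition of $A$ into regions, starting from the single region $A$. The terminals in each region will have consecutive indices.

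In one *generation*, we split every region $Q$ that contains at least two terminals. Divide its terminals into an earlier half and a later half $Y_Q$, with sizes differing by at most one. Split $Q$ along a cut that separates the halves and has minimum $w$-weight inside $Q$. Let $F_g$ be the total weight of the cuts made in generation $g$.

After at most $D$ generations there are $m$ regions. Each has boundary at least $\kappa$, so $\sum_gF_g\ge m\kappa/2$. The first cut is a cut of $A$, so $F_1\ge\kappa$. Choose $g$ to maximize $F_g$. Then
$$F_g\ge\max\Bigl\{\kappa,\frac{m\kappa}{2D}\Bigr\},\qquad\sum_{g'<g}F_{g'}\le(D-1)F_g.\tag{3}$$

For each region $Q$ split in generation $g$, and each $\ell\in\{0,\dots,s\}$, define
$$V_{Q,\ell}=Q\cap Z_\ell(\mathcal E,Y_Q),\qquad S_{Q,\ell}=Q\setminus V_{Q,\ell}.$$
The set $V_{Q,\ell}$ contains the later half of the terminals of $Q$. By the hypothesis and Lemma 1(1), the set $S_{Q,\ell}$ contains the earlier half. For fixed $\ell$, the pairs $(S_{Q,\ell},V_{Q,\ell})$ therefore form a front. Because the cuts of generation $g$ were minimum cuts, its flux satisfies $\Phi_\ell\ge F_g$.

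The sets of this front are parts of a partition of $A$ whose total crossing weight is $\Phi_\ell+\sum_{g'<g}F_{g'}$. By (3), this weight is at most $D\Phi_\ell$. Each crossing pair is counted at most twice in the perimeter, so the perimeter is at most $2D\Phi_\ell$.

By (G2) and (3), at least $Mm\kappa/(64D)\ge8m$ tickets of the full deck cross the front. After the removals, at least $Mm\kappa/(128D)$ tickets of $\mathcal E$ cross it.

Now fix $e\in\mathcal E$ at an arm $u\in Q$. If $e$ crosses the front at level $\ell$, then Lemma 1(2) gives $u\in Z_{\ell+B_e}(\mathcal E,Y_Q)$. So $e$ crosses none of the fronts at levels $\ell+B_e$ and above. Thus it crosses at most $B_e$ of the $s+1$ fronts. Counting crossings in two ways and using (G1),
$$(s+1)\,\frac{Mm\kappa}{128D}\le\sum_{e\in\mathcal E}B_e\le2nM\Lambda.\qquad∎$$

The last two lemmas control the reuse of records.

**Lemma 5 (Validation is reliable).** *With probability at least $0.99$, no ticket misjudges a set on which it is tested during the run.*

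*Proof.* Fix a ticket $e$. Consider the modified run, on the same randomness, in which every test of $e$ is declared a confirmation. This run does not depend on the contents of the validation record of $e$.

Every plan is either followed or causes a discard. So at most $n+K\le2K$ plans are formed, and each tests $e$ at most once. Condition on everything except the validation record of $e$. The sets submitted to $e$ in the modified run are then fixed. By Lemma 2, the probability that $e$ misjudges one of them is at most $2K\eta$.

The actual run agrees with the modified run until $e$ first fails a test. At that point $e$ is discarded and is never tested again. Hence the sets actually submitted to $e$ form an initial segment of those in the modified run. A union bound over the $K$ tickets gives failure probability at most $2K^2\eta\le0.01$. ∎

Call a discard *justified* if the ticket falsely approved the set assigned to it.

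**Lemma 6 (Few justified discards).** *Fix $j\le D$ and put $k=k_j$. The following event has probability at most $1/(100D)$: deck $j$ makes at least $k$ discards during its first $k$ consultations, and the first $k$ of these discards are all justified.*

*Proof.* Condition on all data of decks $1,\dots,j-1$, on the patiences of deck $j$, and on the snapshot sequences for step 3. The planning records of deck $j$ remain independent. Let $\mathcal D$ be the full set of tickets of that deck.

Let $v_c$ be the arm reached at the end of the phase containing the $c$-th consultation of deck $j$. We claim that $v_1,\dots,v_{c-1}$ and the conditioned data determine the target set $U_c$ at the $c$-th consultation.

To see this, simulate the phases while tracking the current arm, the unvisited set, and $\mathcal E_1,\dots,\mathcal E_{j-1}$. In each phase the lower decks act first, and their behavior is determined by this state and the conditioned data. If one of them supplies a plan, the endpoint of the phase is also determined. Otherwise deck $j$ is consulted, and the next entry of $v_1,v_2,\dots$ supplies the endpoint. This proves the claim.

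A *transcript* consists of arms $v_1,\dots,v_k$, indices $c_1,\dots,c_k\in\{1,\dots,k\}$, and distinct tickets $e_1,\dots,e_k\in\mathcal D$. Since $k\le2n$, there are at most $(2n^3M)^k$ transcripts. Fix one. The simulation defines fixed sets $U_1,\dots,U_k$, where we take $U_c=A$ if it ends before consultation $c$.

Let $\mathcal B_i$ be the event that $e_i$ falsely approves some member of the chain
$$\bigl\{Z_\ell(\mathcal D\setminus\{e_1,\dots,e_i\},\,U_{c_i}):\ell\ge0\bigr\}.$$
This chain has at most $n$ distinct members. Let $\mathcal G_i$ be the $\sigma$-field generated by the planning records of $\mathcal D\setminus\{e_1,\dots,e_i\}$. The chain is $\mathcal G_i$-measurable, and the record of $e_i$ is independent of $\mathcal G_i$. Lemma 2 gives
$$\Pr(\mathcal B_i\mid\mathcal G_i)\le n\eta.$$
The events $\mathcal B_{i+1},\dots,\mathcal B_k$ are also $\mathcal G_i$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_k$ therefore gives
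$$\Pr(\mathcal B_1\cap\dots\cap\mathcal B_k)\le(n\eta)^k.$$

Suppose the event in the lemma occurs. Let $e_i$ be the $i$-th discarded ticket and let $c_i$ be the consultation in which it is discarded. Take the actual endpoints as the $v_c$, padded arbitrarily. The set assigned to $e_i$ is a level set for $(\mathcal D\setminus\{e_1,\dots,e_{i-1}\},U_{c_i})$. It does not contain the arm of $e_i$, because $B_{e_i}\ge1$. By Lemma 1(3), it belongs to the chain above. So every $\mathcal B_i$ holds for this transcript.

A union bound over transcripts gives probability at most $(2n^4M\eta)^k\le1/(100D)$. ∎

## Appendix E. Proof of the main result for PLEX

*Proof of Theorem 1.* By Lemmas 3, 5 and 6, with probability at least $0.96$ all decks are good, no test is misjudged, and none of the $D$ events in Lemma 6 occurs. Call this event $\mathcal A$. On $\mathcal A$, every discard is justified. Also, every assignment $(e,Z)$ at an arm $u$ in a plan that is followed satisfies
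$$B_e\,q(u,Z)\ge1/64.\tag{4}$$

**Consultations.** Regard an abort as a consultation of a fictitious deck $D+1$. We show by induction that, on $\mathcal A$, deck $j$ is consulted fewer than $k_j$ times for $j=1,\dots,D+1$.

For $j=1$ this holds because there are at most $n-1<k_1$ phases. Assume it holds for some $j\le D$. Since the event in Lemma 6 does not occur, deck $j$ loses fewer than $k_j$ tickets in the whole run. Let $\mathcal E$ be its set of surviving tickets.

Suppose deck $j$ declines at least $k_j/2$ times, and put $m=k_j/2+1$. Let $x_1,\dots,x_{m-1}$ be the starting arms of the first $m-1$ phases in which it declines, in order. Let $x_m$ be any arm that is unvisited at the start of the last of these phases.

Each phase starts at a newly visited arm. Hence these $m$ arms are distinct, and $x_{i+1},\dots,x_m$ all belong to the target set of the phase starting at $x_i$. Deck $j$ declined in that phase while holding every ticket of $\mathcal E$. By Lemma 1(1),
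$$x_i\notin Z_{s_j}\bigl(\mathcal E,\{x_{i+1},\dots,x_m\}\bigr)\qquad\text{for all }i<m.$$
Fewer than $k_j\le2m$ tickets were removed, so Lemma 4 yields
$$s_j+1\le\frac{256\,nD\Lambda}{m\kappa}<\frac{512\,nD\Lambda}{k_j\kappa}\le s_j,$$
a contradiction. Thus deck $j+1$ is consulted fewer than $k_j/2=k_{j+1}$ times.

Since $k_{D+1}=1$, the algorithm does not abort on $\mathcal A$.

**Listening time.** Ticket $e$ uses $2LB_e$ rounds. By (G1), listening takes at most
$$4LD\,nM\Lambda=O(nD^3\Lambda^2/\kappa)$$
rounds on $\mathcal A$, because $L=O(\Lambda)$.

**Walking time.** Call a phase *regular* if its plan satisfies (4) and is among the first $k_j$ plans followed from its deck $j$. Regularity is determined before the phase reads its snapshots for step 3.

In a regular phase, an assignment $(e,Z)$ takes $1/q(u,Z)\le64B_e$ rounds in expectation, and it decreases $h$ by at least $B_e$. By induction on $h$, the walk lasts at most $64s_j$ rounds in conditional expectation. The expected total walking time of regular phases is therefore at most
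$$64\sum_{j=1}^Dk_js_j=O(nD^2\Lambda/\kappa).$$
With probability at least $0.99$, the total is at most 100 times this bound.

On $\mathcal A$ every phase is regular. So with probability at least $0.95$, all arms are visited within $T_0(\kappa)$ rounds. ∎

## Appendix F. Proofs of the main results for AD-PLEX and SE-PLEX

*Proof of Theorem 2.* Let $\mathcal F_t$ be generated by $G_1,\dots,G_t$, all of the learner's random bits, and all reward samples. The graph process is independent of the bits and the rewards. So Definition 2 holds conditionally on $\mathcal F_t$, and hence also at finite stopping times.

Consider an attempt with $\hat\kappa\le\kappa$ and $\hat\tau\ge\tau$. Each block begins just after a stopping time, whether or not pauses are inserted. Given the past, the snapshot used in that block has a law within $1/(20T_0(\hat\kappa))$ of $\nu$ in total variation. Successive maximal couplings make all used snapshots agree with an i.i.d. sequence from $\nu$, independent of the attempt's random bits, with probability at least $0.95$.

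The law $\nu$ is also $\hat\kappa$-connected. By Theorem 1, the attempt visits every arm with probability at least $0.9$, conditionally on the earlier history.

Put $i_\star=\lceil\log_2(1/\kappa)\rceil+\lceil\log_2\tau\rceil$. Every stage $i\ge i_\star$ contains such an attempt, so it is reached with probability at most $10^{-(i-i_\star)}$. Stage $i$ has $i+1$ attempts, each lasting at most $C2^in(i+D)^6$ rounds. The expected cover time is therefore at most
$$C\sum_{i\ge0}2^in(i+D)^7\,10^{-\max\{0,\,i-i_\star\}}=O\bigl(2^{i_\star}n(i_\star+D)^7\bigr).$$
Since $2^{i_\star}\le4\tau/\kappa$, the theorem follows. ∎

*Proof of Theorem 3.* Generate the $m_i$ samples for each arm and epoch in advance. By Hoeffding's inequality, a given sample mean is more than $2^{-i-1}$ from its expectation with probability at most $1/(nT^2)$. With probability at least $1-1/T$, this happens for no arm and no epoch $i\le T$. The complementary event contributes at most 1 to the expected regret.

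On the good event, $a^\star$ is never deactivated. An arm with $\Delta(a)>2^{1-i}$ is inactive after epoch $i$. Hence every arm active in epoch $i$ has $\Delta(a)\le2^{2-i}$. The pauses at a suboptimal arm $a$ thus last at most
$$\sum_{i:\,2^i\le4/\Delta(a)}m_i\le\frac{C\log(nT)}{\Delta(a)^2}$$
rounds in total.

The regret from pauses is therefore at most $C\sum_{a\ne a^\star}\log(nT)/\Delta(a)$. For any $\theta>0$, it is also at most $\theta T+Cn\log(nT)/\theta$. Optimizing $\theta$ gives $C\sqrt{nT\log(nT)}$.

On the good event, at most $\log_2(4/\Delta_{\min})$ epochs have two or more active arms. So AD-PLEX is launched at most $\log_2(8/\Delta_{\min})$ times. It is also launched at most $2+\log_4T$ times, because a completed epoch $i$ lasts at least $4^i$ rounds.

By Theorem 2, the first $I$ launches use at most $IH$ unpaused rounds in expectation, for any fixed $I$. Each such round costs at most 1. On the good event, no regret is incurred after the final launch ends. Adding these contributions proves both bounds. ∎

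## Appendix G. Proof of the lower bounds

*Proof of Theorem 4.* In each case we find a set $Y$ of arms and a time $t_0\ge cH_0$ such that every local policy visits at most $|Y|/2$ arms of $Y$ by time $t_0$, in expectation.

**Case 1.** Place $\lceil n/2\rceil$ arms, called centers, on a fixed path. Let $Y$ be the other $\lfloor n/2\rfloor$ arms, divided into $\lceil|Y|/(d-2)\rceil$ groups of size at most $d-2$. In each round, assign the groups to distinct uniformly random centers, and join every arm of a group to its center. Each snapshot is a tree of degree at most $d$.

A new arm of $Y$ can be entered only from a center that currently hosts a group. Given the past, the learner's center hosts one with probability at most $1/(d-2)+2/n\le5/d$. By time $t_0=\lceil dn/100\rceil-1$, the expected number of visited arms of $Y$ is thus at most $1+n/20\le|Y|/2$.

We have $t_0\ge dn/200$ when $dn\ge200$. When $dn<200$, the cover-time claim and the regret bound $c\min\{T,H_0\}$ hold trivially after decreasing $c$.

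**Case 2.** Let $\nu$ give a uniformly random maximum matching with probability $2\kappa$, and the empty graph otherwise. Degrees are at most one, so the matrix of edge probabilities satisfies condition 1 of Definition 1. Its minimum cut is $2\kappa\cdot2\lfloor n/2\rfloor/n\ge\kappa$.

Draw $G_1$ from $\nu$. In each later round, redraw the snapshot from $\nu$ with probability $1/\tau$, and otherwise keep it. This process is $\tau$-mixing, since $(1-1/\tau)^b\le2^{-\lfloor b/\tau\rfloor}$.

Each nonempty draw lets the learner reach at most one new arm. Take $Y=A$ and $t_0=\lfloor n\tau/(8\kappa)\rfloor$. The expected number of arms visited by time $t_0$ is at most $2+2\kappa t_0/\tau\le n/2$.

**Cover time and regret.** By Markov's inequality, the cover time exceeds $t_0$ with probability at least $1/2$.

For the regret, run the policy with all rewards equal to zero. Some arm $a\in Y$ is then unvisited by time $t_0$ with probability at least $1/2$. Now give $a$ reward 1 and all other arms reward 0. The two runs agree until $a$ is first visited, so the expected regret is at least $\min\{T,t_0\}/2$.

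Finally, a local policy is a special case of an unconstrained bandit policy. For $T\ge n$, every such policy has expected regret at least $c\sqrt{nT}$ on some Bernoulli instance with a unique best arm [21]. For $T<n$, the preceding bound is already of order $T$. Taking the larger of the two lower bounds proves the theorem. ∎
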